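# Multi-Class Normalized Cuts by Binary Moves: A Constant-Factor Guarantee for Expansion-Shrink Local Minima

Claude

*Autonomous unpublished manuscript*

***Abstract*— Normalized Cuts with $k$ classes can be approached through a sequence of binary problems, and the $\alpha$-$\beta$-swap has been proposed for this purpose. In this paper we ask how good the resulting local minima are when every binary problem is solved exactly. For the swap there is no guarantee for any $k\ge3$, and optimally re-segmenting up to half of the classes at a time does not provide one. In contrast, we prove that a partition that no $\alpha$-expansion $\beta$-shrink move improves is within an absolute constant factor of the global minimum. The constant is large, but it depends neither on the graph nor on $k$. If pixels may be left unlabelled during the search, the factor is at most 264. The guarantees extend to constraints that tie pixels together. They fail under hard label constraints when $k\ge5$. These are results on local minima, and finding an optimal move is NP-hard in general.**

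## I. Multi-Class Image Segmentation

Graph based segmentation represents an image by a weighted graph and looks for a partition of its nodes with a small cut cost. When there are more than two classes, it is common to improve a labelling by *moves*, in each of which every pixel makes a binary choice. The best known moves are the $\alpha$-$\beta$-swap and the $\alpha$-expansion of [3]. For the Potts energy, a labelling that no expansion improves is within a factor 2 of the optimum [3]. Both moves are special cases of the $\alpha$-expansion $\beta$-shrink move of [12].

The present work concerns the Normalized Cut criterion of [13]. Eriksson, Olsson and Kahl [6] developed a solver for its two-class relaxation under linear constraints, and extended it to several classes by swaps. They reported good results, but noted that the iteration may stop in a local minimum and that the outcome can depend on the initialization. This raises two questions. How bad can these local minima be? Is there a binary move all of whose local minima are good? The argument of [3] does not apply, since a move also changes the denominator of every class that it touches.

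Descent methods for Normalized Cuts include kernel $k$-means [5] and moves applied to upper bounds of the cost [15]. These come without an approximation factor, and moving only a few nodes at a time can fail already for two classes [7]. Local improvement of conductances is used in [11] to find clusters that are well connected internally, and in [9] to prove a sharp higher-order Cheeger inequality. The bounds of [8], [9] involve the square root of an eigenvalue. In [14] an approximate solution is refined by minimum cuts, assuming that the optimal values for $k$ and $k+1$ sets are well separated. The algorithm of [10] approximates the largest conductance within $O_\epsilon(\sqrt{\log n\log k})$ on $n$ nodes, using $(1-\epsilon)k$ classes. To our knowledge, no family of binary moves has been shown to have only constant-factor local minima for multi-class Normalized Cuts.

Our main contribution is to show that the moves of [12] have this property (Theorem 1). We also treat a variant with unlabelled pixels, where the constants are explicit and the bound holds for all symmetric norms of the conductances at once (Theorem 2). Examples show that swaps and expansions do not suffice, and that hard label constraints destroy the guarantee.

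We do not discuss how the binary problems are solved. For $k=2$ a single swap is the whole Normalized Cut problem, which is NP-hard [13]. Our subject is the loss caused by the reduction from $k$ classes to binary problems.

### A. Problem Formulation

Let $W$ be a symmetric non-negative affinity matrix on a finite node set $V$, with positive row sums. Diagonal entries, or loops, are allowed. Write $w(X,Y)$ for the sum of the entries with row in $X$ and column in $Y$. The boundary, volume and conductance of a set are

$$\partial X=w(X,V\setminus X),\qquad \mu(X)=w(X,V),\qquad \phi(X)=\frac{\partial X}{\mu(X)}.$$

For a partition of $V$ into $k\ge2$ non-empty classes $A_1,\dots,A_k$, let $v_i=\mu(A_i)$ and $\phi_i=\phi(A_i)$. Its Normalized Cut is

$$F=\sum_{i=1}^k\phi_i, \tag{1}$$

and $F^*$ denotes the minimum over all such partitions.

An *expansion-shrink move* is given by two labels $\alpha\ne\beta$ and a set $X$. The pixels of $X$ receive the label $\alpha$, and the rest of $A_\alpha$ receives the label $\beta$:

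$$A'_\alpha=X,\qquad A'_\beta=(A_\alpha\cup A_\beta)\setminus X,\qquad A'_i=A_i\setminus X\quad(i\ne\alpha,\beta). \tag{2}$$

The move is allowed if no class becomes empty. It is a swap if $X\subseteq A_\alpha\cup A_\beta$, and an expansion if $X\supseteq A_\alpha$. We call a partition *stable* if no allowed move (2) decreases $F$.

## II. Normalized Cuts with Expansion-Shrink Moves

In this section we derive the inequalities that stability provides. Throughout Sections II and III the partition is stable and ordered so that $v_1\ge\dots\ge v_k$. We write $a^+=\max(a,0)$.

The way in which a set $S$ meets class $i$ is described by

$$p_i(S)=\frac{\mu(A_i\cap S)}{v_i},\quad f_i(S)=\frac{w(A_i\cap S,V\setminus A_i)}{v_i},\quad x_i(S)=\frac{w(A_i\cap S,A_i\setminus S)}{v_i}.$$

We say that class $i$ *lives in* $S$ if $p_i(S)>1/2$. Omitting the argument $S$, we have

$$\partial(A_i\cap S)=(f_i+x_i)v_i,\quad \partial(A_i\setminus S)=(\phi_i-f_i+x_i)v_i,\quad \sum_iv_ix_i\le\partial S. \tag{3}$$

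If $p_i<1$, then removing $S$ changes the conductance of class $i$ by

$$d_i(S)=\phi(A_i\setminus S)-\phi_i=\frac{\phi_ip_i-f_i+x_i}{1-p_i}, \tag{4}$$

and hence

$$\partial(A_i\cap S)=\big(\phi_ip_i+2x_i-(1-p_i)d_i\big)v_i. \tag{5}$$

Stability says that every allowed move satisfies

$$\phi_\alpha+\phi_\beta\le\phi(X)+\phi\big((A_\alpha\cup A_\beta)\setminus X\big)+\sum_{i\ne\alpha,\beta}d_i(X). \tag{6}$$

For an expansion $X=A_\alpha\cup Y$ we have $\partial X\le(\phi_\alpha-f_\alpha(Y))v_\alpha+\partial Y$. So if $Y$ contains no whole class other than $A_\alpha$, then

$$f_\alpha(Y)\le\frac{\partial Y}{\max(v_\alpha,\mu(Y))}+\sum_{i\ne\alpha}d_i(Y). \tag{7}$$

The difficulty lies in the term $\phi_ip_i$ of (4). A class can be harmed by losing volume even when no new edge is cut. The first lemma limits this effect. It involves a parameter $L\ge4$, which will be chosen at the end of Section III.

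*Lemma 1:* Suppose that $p_i(S)\le1/2$. If $i\ge2$, then

$$d_i\le6x_i+p_i\Big(\phi_i-\max_{\beta<i}\phi_\beta\Big)^+. \tag{8}$$

For any $i$, if some $\beta\ne i$ has $\phi_\beta\ge\phi_i$, and either $p_i\le1/3$ or $v_\beta\ge v_i/(3L)$, then

$$d_i\le10Lx_i. \tag{9}$$

*Proof:* We may assume that $p=p_i>0$. Take any $\beta\ne i$ and let $r=1-p$ and $s=v_\beta/v_i$. Applying (6) with $\alpha=i$ and $X=A_i\cap S$, and using (5), gives

$$0\le\frac{2x_i-rd_i}{p}+\frac{r(\phi_i+d_i-\phi_\beta)}{r+s}.$$

Multiplying by $p(r+s)/r$ and using $r\ge1/2$, we obtain

$$(s+1-2p)\,d_i\le(2+4s)x_i+p(\phi_i-\phi_\beta).$$

The factor on the left is at least $s$. For $\beta<i$ we have $s\ge1$, which gives (8). Under the assumptions of (9) the factor is also at least $1/(3L)$, so $d_i\le(6L+4)x_i$. ∎

We also need to pair the classes with those of a competing solution. The pairing is the one used in [1] for the $k$-median problem.

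*Lemma 2:* Let $S_1,\dots,S_k$ be disjoint sets. There is a map $\alpha\mapsto j(\alpha)$, taking each value at most twice, with the following property. If $\alpha$ is the only class living in some $S_j$, then $j(\alpha)=j$. Otherwise no class lives in $S_{j(\alpha)}$.

*Proof:* Let $n_0$, $n_1$ and $n_2$ count the sets in which no class, one class and several classes live. A class lives in at most one set, so $n_1+2n_2\le k=n_0+n_1+n_2$. Thus $n_2\le n_0$, and the number of classes left to assign is $k-n_1\le2n_0$. ∎

## III. Stable Partitions and the Global Minimum

We now compare the stable partition with an optimal partition $S_1,\dots,S_k$. Write $p_{ij}$, $f_{ij}$, $x_{ij}$ and $d_{ij}$ for the quantities above with $S=S_j$. Then $\sum_jp_{ij}=1$ and $\sum_jf_{ij}=\phi_i$. Let

$$c_j=L^2\phi(S_j)+\frac1L\sum_i(f_{ij}+\phi_ip_{ij}),\qquad \eta=\sum_jc_j=L^2F^*+\frac{2F}{L}. \tag{10}$$

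Our goal is to show that $F\le O(\eta)$. In this section $O(\cdot)$ hides only absolute constants, which in particular do not depend on $L$.

### A. Test Sets

Cutting along the boundary of $S_j$ may be very costly for a class that is much smaller than $S_j$. We therefore trim $S_j$ before using it in a move. Class $i$ is *small* for $S_j$ if $v_i<\mu(S_j)/L$. The set $S_j$ is *crowded* if small classes hold more than half of its volume. It is *usable* if at most one class lives in it. Every $S_{j(\alpha)}$ is usable.

*Lemma 3:* For every usable $S_j$ there is an index set $I_j$ such that $X_j=\bigcup_{i\in I_j}(A_i\cap S_j)$ is non-empty and

$$\phi(X_j)\le4c_j,\qquad L\sum_{i\in I_j}x_{ij}\le4c_j. \tag{11}$$

If $S_j$ is not crowded, $I_j$ consists of the classes that are not small for $S_j$. If it is crowded, $I_j$ consists of a single class $i$, with $p_{ij}\le1/2$ and $d_{ij}\le4c_j$.

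*Proof:* Suppose that $S_j$ is not crowded. Then $\mu(X_j)\ge\mu(S_j)/2$, and

$$\partial X_j\le\partial S_j+\sum_{i\text{ small}}v_if_{ij}\le\mu(S_j)c_j.$$

By (3) we also have $\sum_{i\in I_j}x_{ij}\le L\phi(S_j)$. This gives (11).

Suppose that $S_j$ is crowded, and sum over the small classes that do not live in it. At most one small class is left out, so

$$\sum v_ip_{ij}\ge\frac{\mu(S_j)}4,\qquad \sum v_i(f_{ij}+\phi_ip_{ij}+Lx_{ij})\le\mu(S_j)c_j.$$

Hence one of these classes has $p_{ij}>0$ and $f_{ij}+\phi_ip_{ij}+Lx_{ij}\le4c_jp_{ij}$. With $I_j=\{i\}$, all claims follow from (3) and (4). ∎

Define the *loss* $e_{ij}=d_{ij}^+$ if $S_j$ is usable, $i\in I_j$ and $p_{ij}\le1/2$. In all other cases let $e_{ij}=0$. We write $E_j^\alpha=\sum_{i\ne\alpha}e_{ij}$.

*Lemma 4:* Let $S_j$ be usable, let $\alpha\ge2$, and suppose that no class of $I_j\setminus\{\alpha\}$ lives in $S_j$. Then

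$$(1-p_{\alpha j})\,\phi_\alpha\le O(c_j+E_j^\alpha). \tag{12}$$

The factor $1-p_{\alpha j}$ can be omitted if $v_\alpha\le v_1/3$ or $\alpha\notin I_j$.

*Proof:* Let $Z=(A_\alpha\cup A_1)\setminus X_j$. Then

$$\mu(Z)\ge\frac{v_1}2+\mu(A_\alpha\setminus X_j),\qquad \phi(Z)\le\phi(A_1\setminus X_j)+\frac{\partial(A_\alpha\setminus X_j)}{\mu(Z)}.$$

Applying (6) with $\beta=1$ and $X=X_j$, and using (3) and (11), we get

$$\phi_\alpha\Big(1-\frac{v_\alpha}{\mu(Z)}\Big)\le O(c_j)+E_j^\alpha.$$

If $v_\alpha\le v_1/3$, or $\alpha\notin I_j$, or $p_{\alpha j}\le1/4$, then $\mu(Z)\ge5v_\alpha/4$ and we are done.

It remains to prove (12) when $\alpha\in I_j$ and $p=p_{\alpha j}>1/4$. Inequality (7) with $Y=X_j$ gives $f_{\alpha j}\le4c_j+E_j^\alpha$. Inequality (6) with $\beta=1$ and $X=A_\alpha\cap S_j$ gives

$$\phi_\alpha\le\frac{f_{\alpha j}+x_{\alpha j}}p+\frac{\phi_\alpha+x_{\alpha j}}{2-p}.$$

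Thus $(1-p)\phi_\alpha\le O(f_{\alpha j}+x_{\alpha j})$, and (12) follows. ∎

*Lemma 5:* Let $S_j$ be usable and let $m$ be any class of largest conductance in $I_j$. Then $E_j^m\le O(c_j)$. If no class of $I_j$ lives in $S_j$, then also $E_j^1\le O(c_j)$.

*Proof:* For crowded sets both claims follow from Lemma 3. Otherwise, consider $i\in I_j\setminus\{m\}$ with $p_{ij}\le1/2$. Either $p_{ij}\le1/3$, or $v_i<3\mu(S_j)\le3Lv_m$. So (9) applies with $\beta=m$, and (11) gives the first claim.

For the second claim we may assume that $m\ne1$. Since $p_{mj}\le1/2$, Lemma 4 gives $\phi_m\le O(c_j)$. By (4), the remaining loss satisfies $e_{mj}\le\phi_m+2x_{mj}\le O(c_j)$. ∎

### B. The Largest Class

Lemma 4 hands the unwanted pixels of a class to the largest class. The largest class itself needs a different argument, which uses the edges that disappear when it is merged with a neighbour.

Each $S_j$ with $\mu(S_j)\le Lv_1$ is called a *cell*. The union $S_0$ of the remaining sets, which may be empty, is one more cell. We index cells by $l$ and use the notation $p_{il}$, $f_{il}$, $x_{il}$, $d_{il}$ also for $l=0$. A usable set that is not crowded is a cell and has $1\in I_j$. Every edge leaving $S_0$ enters another cell, so

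$$\sum_l\sum_iv_ix_{il}\le\sum_l\partial S_l\le2Lv_1F^*. \tag{13}$$

*Lemma 6:* $\sum_je_{1j}\le O(\eta)$.

*Proof:* Call a class $i\ge2$ *big* if $v_i\ge v_1/L$. If some big class has $\phi_i\ge\phi_1$, the claim follows from (9) and (11). So assume that $\phi_i<\phi_1$ for all big classes.

For each cell let $g_l=\phi_1p_{1l}-f_{1l}$. These numbers sum to zero, so we may write

$$G=\sum_lg_l^+=\sum_l(-g_l)^+.$$

Crowded sets have $e_{1j}\le4c_j$. For the other usable sets, (4) gives $e_{1j}\le2g_j^++2x_{1j}$. It therefore suffices to prove that $G\le O(\eta)$.

*Step 1: the neighbours of $A_1$.* Let $i$ be big, let $p_{il}\le1/2$, and put $Q=A_i\cap S_l$. Adding $Q$ to $A_1$ does not decrease $F$, that is,

$$0\le\frac{\partial Q-2w(Q,A_1)-\phi_1\mu(Q)}{v_1+\mu(Q)}+d_{il}.$$

Using (5) and $\phi_i<\phi_1$, we find

$$2w(Q,A_1)\le2v_ix_{il}+d_{il}\big(v_1-v_i+2\mu(Q)\big).$$

The last bracket lies in $[0,v_1]$, and $d_{il}\le6x_{il}$ by (8). Hence

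$$w(Q,A_1)\le4Lv_ix_{il}. \tag{14}$$

For a big class $\alpha$ that lives in a cell $S_l$, let $y_\alpha=w(A_\alpha\cap S_l,A_1\cap S_l)$. Define $r_l\ge0$ by

$$v_1f_{1l}=r_l+\sum_{\alpha\text{ big, living in }S_l}y_\alpha. \tag{15}$$

An edge counted in $r_l$ leaves the cell, or ends in a class that is not big, or ends in one of the sets $Q$ above. Edges of the second kind have total weight at most $v_1F/L$. By (13) and (14), it follows that $\sum_lr_l\le O(\eta)v_1$.

*Step 2: an upper bound for $G$.* For every cell we have $-g_l\le f_{1l}$. We can do better if $l\ne0$ and a big class $\alpha$ is the only class living in $S_l$. In that case

$$-v_1g_l\le2r_l+v_1x_{1l}. \tag{16}$$

Indeed, if $y_\alpha\le r_l+v_1x_{1l}$, this follows from (15). Otherwise

$$\partial(A_1\cap S_l)=y_\alpha+r_l+v_1x_{1l}<2y_\alpha,$$

so adding $A_1\cap S_l$ to $A_\alpha$ does not increase $\phi_\alpha$. Stability then forces $d_{1l}\ge0$, which means $-g_l\le x_{1l}$.

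Now let $\alpha$ be a big class that lives in a cell not covered by (16). By Lemma 2, either no class lives in $S_{j(\alpha)}$, or this set is part of $S_0$ and is therefore crowded. If $S_{j(\alpha)}$ is crowded, then $\alpha\notin I_{j(\alpha)}$ or $p_{\alpha j(\alpha)}\le1/2$, and Lemmas 3 and 4 give

$$y_\alpha\le\phi_\alpha v_1\le O(c_{j(\alpha)})v_1.$$

Let $U$ be the set of those classes $\alpha$ under consideration for which $S_{j(\alpha)}$ is not crowded. Summing over all cells, we obtain

$$v_1G\le\sum_{\alpha\in U}y_\alpha+O(\eta)v_1. \tag{17}$$

*Step 3: a bound in the other direction.* Let $\alpha\in U$ and $j=j(\alpha)$. No class lives in $S_j$, so $E_j^1\le O(c_j)$ by Lemma 5. The set $Z=(A_\alpha\cup A_1)\setminus X_j$ satisfies $v_\alpha\le\mu(Z)\le2v_1$. Moreover, $S_j$ is a cell different from the one in which $\alpha$ lives, so the edges counted in $y_\alpha$ lie inside $Z$. The two parts of $Z$ satisfy

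$$\partial(A_1\setminus X_j)=\phi_1\mu(A_1\setminus X_j)+v_1(g_j+x_{1j}),$$

$$\partial(A_\alpha\setminus X_j)\le(\phi_1+E_j^1)\,\mu(A_\alpha\setminus X_j).$$

Consequently

$$\partial Z\le\phi_1\mu(Z)+v_1g_j-2y_\alpha+O(c_j)v_1.$$

We insert this in (6), with $\beta=1$ and $X=X_j$, and multiply by $\mu(Z)$. This gives

$$y_\alpha\le\phi_\alpha\mu(Z)\le v_1g_j-2y_\alpha+O(c_j)v_1.$$

Each $j$ occurs at most twice, so

$$3\sum_{\alpha\in U}y_\alpha\le2v_1G+O(\eta)v_1. \tag{18}$$

Together, (17) and (18) give $3G\le2G+O(\eta)$. ∎

### C. The Approximation Bound

Next we extend Lemma 6 to all classes.

*Lemma 7:* $\sum_{i,j}e_{ij}\le O(\eta)$.

*Proof:* Let $m$ be a class of largest conductance in the whole partition. The positive parts in (8) sum to $\phi_m-\phi_1$ over $i\ge2$. By (11) and Lemma 6,

$$\sum_{i,j}e_{ij}\le O(\eta)+\phi_m-\phi_1. \tag{19}$$

So we may assume that $m\ge2$. Let $j=j(m)$.

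We claim that $E_j^m\le O(\eta)$. If $m\in I_j$, this is the first part of Lemma 5. If $m\notin I_j$, then no class of $I_j$ lives in $S_j$, and the claim follows from the second part of Lemma 5 together with Lemma 6.

If $v_m\le v_1/3$ or $p_{mj}\le1/2$, Lemma 4 now gives $\phi_m\le O(\eta)$, and (19) completes the proof. Otherwise $v_m>v_1/3$ and $p_{mj}>1/2$. Then (9) applies with $\beta=m$ to every other class, so their losses sum to $O(\eta)$. Class $m$ has $e_{mj}=0$. By (8), its other losses sum to at most $O(\eta)+(1-p_{mj})\phi_m$, which is $O(\eta)$ by Lemma 4. ∎

We can now prove the main result.

*Theorem 1:* There is an absolute constant $C$ such that, for every graph and every $k\ge2$, each partition into $k$ classes that no expansion-shrink move improves satisfies $F\le CF^*$.

*Proof:* Let $T$ be the set of classes $\alpha\ge2$ with

$$v_\alpha>v_1/3,\qquad \alpha\in I_{j(\alpha)},\qquad p_{\alpha j(\alpha)}>3/4,$$

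and let $N$ be the set of the other classes $\alpha\ge2$. Lemmas 2, 4 and 7 give

$$\sum_{\alpha\in N}\phi_\alpha\le O(\eta). \tag{20}$$

The classes of $T$ have comparable volumes, and we treat them by summing expansions as in [3]. For $\alpha\in T$ the set $S_{j(\alpha)}$ is not crowded, by Lemma 3. It is thus a cell in which only $\alpha$ lives. For each cell let $a(l)$ be the class of $T$ living in it, and let $a(l)=1$ if there is none. Put

$$Y_l=S_l\setminus\bigcup_{i\in N}A_i.$$

By (13) and (20),

$$\sum_l\partial Y_l\le\sum_l\partial S_l+\sum_{i\in N}\phi_iv_i\le O(\eta)v_1.$$

We apply (7) with $\alpha=a(l)$ and $Y=Y_l$. A class $i\in T\setminus\{a(l)\}$ has $p_{il}<1/4$, so (4) gives

$$d_{il}\le\tfrac43(\phi_ip_{il}+x_{il})-f_{il}.$$

If $a(l)\ne1$, then $p_{1l}\le1/2$ and $d_{1l}\le e_{1l}$. Setting $e_{10}=0$, we obtain for every cell

$$\sum_{i\in T}f_{il}\le\frac{3\,\partial Y_l}{v_1}+e_{1l}+\frac43\sum_{i\in T\setminus\{a(l)\}}(\phi_ip_{il}+x_{il}).$$

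Now sum over the cells. Each class of $T$ has less than a quarter of its volume outside its own cell. Using (13) and Lemma 6, we get

$$\sum_{i\in T}\phi_i\le O(\eta)+\frac13\sum_{i\in T}\phi_i.$$

Together with (20), this shows that $\sum_{i\ge2}\phi_i\le O(\eta)$. Finally $\partial A_1\le\sum_{i\ge2}\partial A_i$, and so $\phi_1\le\sum_{i\ge2}\phi_i$.

We have shown that $F\le K(L^2F^*+2F/L)$ for every $L\ge4$, with an absolute constant $K\ge1$. The choice $L=4K$ gives $F\le32K^3F^*$. ∎

The proof never used the relation between $\mu$ and $W$. Also, pixels that are required to share a class can be contracted to a single node. This gives the following corollary.

*Corollary 1:* Theorem 1 holds when $\mu$ is given by arbitrary positive node weights, and in particular for the ratio cut. It also holds under the including constraints of [6], which require given pairs of pixels to share a class, if both the moves and $F^*$ are restricted to feasible partitions.

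## IV. Segmentation with Unlabelled Pixels

The constant obtained above is very large, and we have not computed it. In this section we show that explicit constants are available if pixels may be left without a label.

A *labelling* consists of $k$ disjoint non-empty sets, which need not cover $V$, as in [4], [8]. Its cost is again (1). A *redraw move* replaces $A_\alpha$ by a set $X$ and every other $A_i$ by $A_i\setminus X$, leaving no class empty. This is the move (2) with the unlabelled pixels in the role of class $\beta$. Identities (3)–(5) and Lemma 2 remain valid for labellings.

*Lemma 8:* Suppose that no redraw move improves a labelling. Let $\Phi=\max_i\phi_i>0$ and $B=\{i:\phi_i>7\Phi/8\}$. If $S$ is non-empty and no class other than $\alpha$ lives in $S$, then

$$\phi_\alpha\le33\,\phi(S)+\frac14\sum_{i\in B}\phi_ip_i(S). \tag{21}$$

*Proof:* A class may be replaced by any non-empty subset of itself, so no such subset has smaller conductance than the class. For $i\ne\alpha$, (4) and (5) therefore give

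$$0\le d_i\le4x_i,\qquad f_i-x_i\le\phi_ip_i.$$

For the same $i$, redrawing any class $\beta\ne i$ as $A_i\cap S$ gives $\phi_\beta\le\phi(A_i\cap S)+d_i$. By (5) and $p_i\le1/2$, this implies

$$\phi_\beta p_i\le\phi_ip_i+2x_i, \tag{22}$$

which is also true if $p_i=0$.

Let $H=\{i\ne\alpha:v_i<\mu(S)/8\}$ and $X=S\setminus\bigcup_{i\in H}A_i$. Then

$$\partial X\le\partial S+\sum_{i\in H}v_i(f_i-x_i)\le\partial S+\sum_{i\in H}v_i\phi_ip_i.$$

Redrawing $\alpha$ as $X$ gives

$$\phi_\alpha\mu(X)\le\partial X+32\sum_{i\notin H}v_ix_i,$$

which is trivially true if $X$ is empty. To this we add $v_i$ times (22), with $\beta=\alpha$, for all $i\in H$. The result is

$$\phi_\alpha\mu(S)\le\partial S+32\sum_{i\notin H}v_ix_i+\sum_{i\in H}v_i(2\phi_ip_i+2x_i).$$

For $i\in H\setminus B$, (22) with $\phi_\beta=\Phi$ shows that $\phi_ip_i\le14x_i$. For $i\in H\cap B$ we use $2v_i\le\mu(S)/4$. Since $\sum_iv_ix_i\le\partial S$, we obtain (21). ∎

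Let $\sigma_t(A)$ denote the sum of the $t$ largest conductances of a labelling $A$.

*Theorem 2:* If no redraw move improves the labelling $A$, then every labelling $S$ with $k$ sets satisfies

$$\sigma_k(A)\le132\,\sigma_k(S),\qquad \sigma_t(A)\le151\,\sigma_t(S)\quad(1\le t\le k). \tag{23}$$

Adding the unlabelled pixels to a class of largest volume gives a partition with Normalized Cut at most $264F^*$.

*Proof:* We may assume that $\Phi>0$. For $t\ge|B|$, sum (21) over the $t$ classes of largest conductance, using the set $S_{j(\alpha)}$ for class $\alpha$. These classes include $B$, and each set is used at most twice. Hence

$$\sigma_t(A)\le66\,\sigma_t(S)+\tfrac12\sigma_t(A),$$

that is, $\sigma_t(A)\le132\,\sigma_t(S)$.

For $t<b=|B|$, the averages $\sigma_t(S)/t$ are non-increasing in $t$, so

$$\frac{\sigma_t(A)}t\le\Phi\le\frac87\,\frac{\sigma_b(A)}b\le151\,\frac{\sigma_b(S)}b\le151\,\frac{\sigma_t(S)}t.$$

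After the unlabelled pixels are added to a largest class, its conductance is at most the sum of the others. The cost therefore at most doubles. ∎

By the Ky Fan dominance principle [2], inequalities between the sums of the $t$ largest entries of two non-negative vectors, for all $t$, imply the same inequality in every norm that is invariant under permutations and sign changes. We call such norms symmetric.

*Corollary 2:* A labelling that no redraw move improves is within a factor 151 of the best labelling with $k$ sets, simultaneously for every symmetric norm of $(\phi_1,\dots,\phi_k)$. In particular, although only the sum is minimized, the largest conductance is at most 151 times the $k$-way expansion constant of [8].

## V. Counterexamples

The examples fall into two groups. The first concerns other families of moves, and the second concerns hard constraints. All moves act on partitions and are evaluated with the exact cost (1).

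### A. Swaps and Expansions

*Theorem 3:* Let $0<\delta<1$.

(a) For $k=3$ there is a graph with $F^*\le\delta$ and a partition with $F=2$ that no swap and no expansion improves.

(b) For $2\le t\le k/2$ there is a graph with $F^*\le\delta$ and a partition with $F\ge k-2t+1-\delta$ that cannot be improved by re-partitioning the union of any $t$ classes into $t$ classes.

*Proof:* (a) Take four nodes with $w_{ab}=1$, $w_{cd}=\epsilon^3$ and $w_{cc}=w_{dd}=\epsilon^2-\epsilon^3$, where $\epsilon=\delta/2$. The partition $\{a\},\{b\},\{c,d\}$ costs 2, and $\{a,b\},\{c\},\{d\}$ costs $2\epsilon$. Every other partition costs

$$1+\epsilon+\frac{1+\epsilon^3}{1+\epsilon^2}>2.$$

A swap keeps one class unchanged, so it cannot lead from the first partition to the second. In an expansion, each new class contains or is contained in the old class with the same label. Both $\{c\}$ and $\{d\}$ would then have to come from $\{c,d\}$, which is impossible.

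(b) Let $m=k-1$. Take $m$ stars, each with a hub and leaves numbered $1,\dots,m$, with edges of weight 1. Join any two leaves with the same number by an edge of weight $\epsilon$. Fix

$$u>\frac{m}{m-2(t-1)}.$$

For small $\epsilon$ we can add loops so that every leaf has volume $u$. Finally add a node $z$ whose only edge is a loop of weight $M$. The stars and $\{z\}$ form a partition of cost at most $m^2\epsilon$.

For $i\le m$ let $A_i$ consist of the leaves numbered $i$, and let $A_k$ consist of $z$ and the hubs. Then $\phi_i=1/u$ for $i\le m$. If $u$ is close to its lower bound, we have $F\ge k-2t+1-\delta$.

A part of a star with $a$ leaves and no hub cuts $a$ star edges and has volume $au$. A part with the hub and $a\le t-1$ leaves cuts $m-a$ star edges and has volume $au+m$, and

$$\frac{m-a}{au+m}>\frac1u.$$

When $t$ classes are re-partitioned, either no hubs are available, or at most $t-1$ leaves of each star are. Thus every new class not containing $z$ has conductance at least $1/u$. Equality requires that it is a union of classes $A_i$ with $i\le m$.

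Unless the move only renames the classes, one of these conductances therefore exceeds $1/u$. The excess is at least some $\theta>0$ that does not depend on $M$. Choosing $M$ so large that $\phi_k<\theta$ completes the proof. ∎

No partition costs more than $k$. For $t=2$ and $k\ge4$, the swap can thus stop at a cost close to $k-3$ on a graph whose optimum is close to zero.

### B. Hard Constraints

In interactive segmentation some pixels have prescribed labels. We show that a single such pixel in each class can force almost all classes to change at once.

*Theorem 4:* For $k\ge3$ and $0<\delta<1$ there is a graph with one prescribed pixel per class, whose constrained optimum is at most $\delta$, and which has a feasible partition of cost at least $1-\delta$ with the following property. In every cheaper feasible partition, at least $k-2$ classes have gained pixels. In particular, Theorem 1 fails under hard constraints for $k\ge5$.

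*Proof:* Let $m=k-1$, number the classes $0,\dots,m$, and let $\epsilon>0$ be sufficiently small. Node $s_i$ is prescribed to class $i$. For $1\le i\le m$, join $s_i$ to $s_0$ with weight $\epsilon^{-3i}$, and add a node $q_i$ whose only edge is a loop of weight $\epsilon^{-3i-1}$. Give $s_0$ a loop so heavy that $\phi_0\le\epsilon^2$ in every feasible partition.

For a class $i\ge1$, let $h$ be the largest index with $q_h\in A_i$, or zero if there is none. The boundary of the class is always $\epsilon^{-3i}$, so

$$\begin{aligned}\phi_i&\le\epsilon^4&&\text{if }h>i,\\ \epsilon/3\le\phi_i&\le\epsilon&&\text{if }h=i,\\ 1-2\epsilon^2\le\phi_i&\le1&&\text{if }h<i.\end{aligned} \tag{24}$$

The partition with $q_i\in A_i$ for all $i\ge1$ costs at most $k\epsilon$.

Call a partition *shifted* if $q_{i+1}\in A_i$ for $1\le i<m$, and take a cheapest shifted partition. Its cost lies between $1-2\epsilon^2$ and $1+\epsilon^2+m\epsilon^4$. A cheaper partition has at most one class of the third type in (24).

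Suppose that it has exactly one. Then it has none of the second type, since

$$1-2\epsilon^2+\epsilon/3>1+\epsilon^2+m\epsilon^4.$$

Class $m$ cannot be of the first type, so classes $1,\dots,m-1$ all are. Downward induction shows that the partition is shifted, a contradiction.

Thus $h\ge i$ for every class $i\ge1$, and downward induction gives $q_i\in A_i$. Each of the $k-2$ classes $2,\dots,m$ has gained a pixel. A move (2) adds pixels to at most two classes, which proves the last claim. ∎

## VI. Conclusions

We have studied what is lost when multi-class Normalized Cuts is reduced to binary problems that are solved exactly. With swaps the loss is unbounded. With expansion-shrink moves it is at most a constant factor, for any number of classes and from any initial partition. This holds without constraints and with including constraints, but not with hard label constraints for five or more classes.

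Several questions remain. We expect the best constants in Theorems 1 and 2 to be much smaller than those obtained here. We have not bounded the number of moves needed for convergence, and we have not tested the moves on images. Finally, the optimal expansion-shrink move minimizes a sum of $k$ ratios over one binary vector. A practical relaxation of this problem, comparable to that of [6] for the swap, would be the natural next step.
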